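\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\hh}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title[Exact contraction rates for Poisson point processes]{The exact posterior contraction rate for Poisson point processes with transformed Gaussian priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give upper and lower bounds on the posterior contraction rate for a Poisson intensity function, which match up to constant factors in the radius and the sample size. The prior is an arbitrary Gaussian process of bounded variance, transformed by a non-degenerate monotone Lipschitz link that is bounded away from zero. The rate can be polynomially faster than the one obtained from the concentration function. The upper bounds have versions for the exponential and logistic links.
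\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal{X}$ be a compact metric space with a Borel probability measure $\mu$. A Poisson point process with intensity function $\lambda$ puts a Poisson number of points, with mean $\int_B\lambda\dd\mu$, in each Borel set $B$, independently over disjoint sets. We observe independent copies $X^{(n)}=(X_1,\ldots,X_n)$ of such a process and wish to recover its intensity $\lambda_0$.

A common Bayesian model is $\lambda_w=g\circ w$, where $g$ is a positive link function and $w$ is drawn from the law $\Pi$ of a Gaussian process $W$. The link is exponential in \cite{moller98} and logistic in \cite{adams09}. With $N=\sum_iX_i$, the likelihood ratio and the posterior are
\begin{equation*}
R(w)=\exp\left(\int\log\frac{\lambda_w}{\lambda_0}\dd N-n\int(\lambda_w-\lambda_0)\dd\mu\right),\qquad
\Pi(A|X^{(n)})=\frac{\int_AR\dd\Pi}{\int R\dd\Pi}.
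\end{equation*}

Theorem 3 of \cite{gs13} treats continuous $W$ and links that are Lipschitz, invertible and bounded away from zero. It shows that the posterior contracts in the Hellinger distance at least at the rate $\varepsilon_n$ given by the uniform-norm concentration function of \cite{vdv08}. Their Remark 1 singles out the fastest contraction rate as the quantity of interest, but the theorem does not identify it. They also leave the exponential link open.

Further upper bounds for intensity estimation are due to \cite{belitser15}, to \cite{kirichenko15} for the sigmoidal model with a random length scale, and to \cite{donnet17}. In a model with covariates, \cite{dolmeta26} allow any smooth increasing link, for Sobolev-type processes that are shrunk with $n$. \cite{dolera26} obtain rates in Sobolev norms for Gaussian series priors with the exponential link. Such bounds are known to be sharp when they equal a minimax rate. They do not give the rate of a given prior at a given truth.

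In conjugate models that rate can be computed from the explicit posterior, see \cite{knapik11}. For non-conjugate models the closest result we know is that of \cite{castillo08}, who bounds the rate from below in the norm of the Banach space carrying $W$. In density estimation this yields a lower bound in the uniform norm against an upper bound in the Hellinger distance, and he asks for bounds in a common distance.

Here we find the exact Hellinger rate in the setting of \cite{gs13}. Its square is
\begin{equation*}
\big\|\sqrt{g\circ h_n}-\sqrt{\lambda_0}\big\|_2^2+\sum_j\frac{k_j}{1+nk_j},
\end{equation*}
where the $k_j$ are the eigenvalues of the covariance of $W$ and $h_n$ is a deterministic penalised approximation of the truth. The bounds hold for every $n$. They need no assumption on the decay of the $k_j$, on the sample paths or on the smoothness of the truth, and the log-likelihood need not be concave. We add one condition, that the link is not flat at the true values, and show that it cannot be omitted. A second theorem extends the result of \cite{gs13} to every link with a Lipschitz logarithm.

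Section \ref{results} contains the theorems and derives them from four lemmas. Rates for particular priors are worked out in Section \ref{priors}, and the lemmas are proved in Appendix \ref{appendix}.

\section{Main result}
\label{results}

Throughout, $\lambda_0=g\circ w_0$ for a bounded Borel function $w_0$. We write $\ex_w$ and $\ex_0$ for expectation over $X^{(n)}$ under $\lambda_w$ and $\lambda_0$, and $\|\cdot\|_2$ for the norm of $L_2(\mu)$. Put
\begin{equation*}
q(w)=\big\|\sqrt{\lambda_w}-\sqrt{\lambda_0}\big\|_2^2,\quad
\chi(w)=\int\frac{(\lambda_w-\lambda_0)^2}{\lambda_w}\dd\mu,\quad
\omega(w)=\int(1-e^{-w^2/2})\dd\mu .
\end{equation*}
The Hellinger distance $\rho$ between the laws of one observation satisfies $\rho^2(\lambda_0,\lambda_w)=2(1-e^{-q(w)/2})$, so rates for $\rho$ and for $\sqrt q$ are the same. Let $[y]=\max(-1,\min(y,1))$. Then $q\leq\chi$ and $\|[w]\|_2^2/3\leq\omega(w)\leq\|[w]\|_2^2$.

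Let $W$ be a non-zero, measurable, centred Gaussian process with variances at most $\sigma^2$. Modifications on null sets do not affect the posterior, so we identify $W$ with its Karhunen--Lo\`eve series
\begin{equation*}
W=\sum_j\sqrt{k_j}\,\xi_je_j,\qquad\text{where}\quad\sum_jk_je_j(x)^2\leq\sigma^2\quad\text{for all }x .
\end{equation*}
Here $k_1\geq k_2\geq\cdots>0$ is a finite or infinite sequence, the $e_j$ are orthonormal in $L_2(\mu)$, and the $\xi_j$ are independent standard normal variables. The reproducing kernel Hilbert space $\hh$ has the orthonormal basis $(\sqrt{k_j}e_j)$, and $\|h\|_\infty\leq\sigma\|h\|_\hh$.

We use three conditions on the link.
\begin{enumerate}
\item[(G1)] $g>0$ and $\log g$ is Lipschitz.
\item[(G2)] $g$ is non-decreasing, and for some $\gamma>0$ we have $|g(a+y)-g(a)|\geq\gamma|y|$ whenever $|y|\leq1$ and $a$ is a value of $w_0$.
\item[(G3)] $g$ is Lipschitz and $g\geq\kappa>0$.
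\end{enumerate}
Condition (G3) is that of \cite{gs13}. It implies (G1), that $\sqrt q$ is Lipschitz on $L_2(\mu)$, and that $\chi\leq Cq$. Their links are also monotone, and a decreasing link is made increasing by changing the sign of $w$. Condition (G2) holds for every $w_0$ if $g$ has a continuous positive derivative. The exponential, logistic and softplus links satisfy (G1) and (G2).

The letters $c$ and $C$ denote positive constants that may change from line to line. Outside the examples they depend only on $g$, $\gamma$, $\sigma$ and a bound on $\|w_0\|_\infty$, as do the constants implied by $\asymp$.

For $t>0$ and a functional $Q\geq0$ define
\begin{gather*}
D(t)=\sum_j\frac{tk_j}{1+tk_j},\qquad F_Q(t)=-\log\ex e^{-tQ(W)},\\
\Psi_Q(t)=\inf_{h\in\hh}\Big\{tQ(h)+\tfrac12\|h\|_\hh^2\Big\}.
\end{gather*}
All three functions are non-negative, non-decreasing and concave. In particular $D(at)\leq aD(t)$ and $\Psi_Q(at)\leq a\Psi_Q(t)$ for $a\geq1$. The function $D$ is the effective dimension of kernel regression \citep{zhang05}.

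Weak convergence in $\hh$ implies pointwise convergence, so by Fatou's lemma the infimum in $\Psi_q(t)$ is attained. Let $h_t$ be any minimiser, and set
\begin{equation}
\label{rate}
B(t)=q(h_t),\qquad r(t)^2=B(t)+\frac{D(t)}{t}.
\end{equation}
Using $h_t$ as a competitor at another value $t'$ gives
\begin{equation}
\label{super}
\Psi_q(t')\leq\Psi_q(t)+(t'-t)B(t).
\end{equation}
Hence $B$ and $r$ are non-increasing. Also $tB(t)\leq\Psi_q(t)$.

The rate of \cite{gs13} is any sequence $\varepsilon_n\to0$ with
\begin{equation}
\label{phi}
\inf_{h\in\hh:\|h-w_0\|_\infty<\varepsilon_n}\tfrac12\|h\|_\hh^2-\log\pp(\|W\|_\infty<\varepsilon_n)\leq n\varepsilon_n^2 .
\end{equation}
It comes from the following result, which we need only for Theorem \ref{general}(i).

\begin{thm}[\cite{vdv08}, Theorem 2.1]
\label{vdv}
Let $W$ have continuous paths, let $w_0$ belong to its support in $C(\mathcal X)$, and assume \eqref{phi}. Then $\pp(\|W-w_0\|_\infty<2\varepsilon_n)\geq e^{-n\varepsilon_n^2}$. If $K>1$ and $e^{-Kn\varepsilon_n^2}<1/2$, then some measurable set $\mathcal B_n$ with $\pp(W\notin\mathcal B_n)\leq e^{-Kn\varepsilon_n^2}$ is covered by at most $e^{6Kn\varepsilon_n^2}$ uniform balls of radius $3\varepsilon_n$.
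\end{thm}

The first of our four lemmas disposes of the denominator in Bayes' formula.

\begin{lemma}
\label{bayes}
Assume (G1). Let $T\geq0$ be a statistic with $\ex_0T=1$, and put $J(w)=\ex_w(1+T)^{-1}$. For every measurable $A$,
\begin{equation*}
\big(\ex_0\Pi(A|X^{(n)})\big)^2\leq e^{F_\chi(n)}\Pi(A),\qquad
\big(\ex_0\Pi(A|X^{(n)})\big)^3\leq2e^{F_\chi(n)}\int_AJ\dd\Pi .
\end{equation*}
\end{lemma}

Our statistics $T$ are mixtures of the likelihood ratios
\begin{equation*}
\ell_\theta(z)=\exp\left(\theta\int z\dd N-n\int(e^{\theta z}-1)\lambda_0\dd\mu\right),\qquad|z|\leq1,\quad0<\theta\leq1 .
\end{equation*}
These satisfy $\ex_0\ell_\theta(z)=1$. Write $\overline N=N-n\lambda_0\mu$. Since $e^y\leq1+y+y^2$ on $[-1,1]$,
\begin{equation}
\label{ell}
\log\ell_\theta(z)\geq\theta\int z\dd\overline N-\|\lambda_0\|_\infty\theta^2n\|z\|_2^2 .
\end{equation}

\begin{lemma}
\label{test}
Assume (G1) and (G2), and fix $p\in(0,1]$ and $A>0$. There are constants $\theta\in(0,1]$, $c$ and $C$, depending also on $p$ and $A$, such that
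\begin{equation*}
\log\ex_w e^{-\theta\int z\dd\overline N}+A\theta^2n\|[h]\|_2^2\leq-cnq(w)+Cnq(w-h)
\end{equation*}
for all Borel functions $w,h,z$ with $q(w)<\infty$, $h$ bounded, $zh\geq0$ and $p|[h]|\leq|z|\leq|[h]|$.
\end{lemma}

The next lemma takes the place of the usual entropy and sieve conditions.

\begin{lemma}
\label{numerator}
Assume (G1) and (G2). For every $n$ there is a statistic $T$ as in Lemma \ref{bayes} such that, for all $s>0$,
\begin{equation*}
\int_{q>s}J\dd\Pi\leq\exp\big(-cns+CD(n)+F_q(Cn)-2F_q(cn)\big).
\end{equation*}
\end{lemma}

The last lemma evaluates $F_q$. It matters that $F_\omega$ and $\Psi$ appear with coefficient one, because we shall take differences.

\begin{lemma}
\label{energy}
Assume (G1) and (G2). For all $t>0$,
\begin{enumerate}
\item[(i)] $cD(t)/t\leq F_\omega'(t)\leq CD(t)/t$;
\item[(ii)] $F_\omega(ct)\leq F_q(t)\leq F_\chi(t)\leq F_\omega(t)+\Psi_\chi(Ct)+CD(t)$.
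\end{enumerate}
If (G3) holds, then also
\begin{enumerate}
\item[(iii)] $F_q'(t)\geq cD(t)/t$;
\item[(iv)] $F_q(t)\geq F_\omega(t)+\Psi_q(t/8)-CD(t)$.
\end{enumerate}
\end{lemma}

By part (i), for every $a>0$ there is a constant $C_a$ with
\begin{equation}
\label{doubling}
|F_\omega(at)-F_\omega(t)|\leq C_aD(t).
\end{equation}

We can now identify the rate.

\begin{thm}
\label{mainthm}
Assume (G2) and (G3), and define $r$ by \eqref{rate}. There is $L\geq1$, depending only on $g$, $\gamma$, $\sigma$ and a bound on $\|w_0\|_\infty$, such that for all $n\geq1$ and $M\geq L$,
\begin{align}
\ex_0\Pi\big(\sqrt{q(w)}>Mr(n/L)\,\big|\,X^{(n)}\big)&\leq2\exp\big(-M^2n\,r(n/L)^2/L\big),\label{upper}\\
\ex_0\Pi\big(\sqrt{q(w)}\leq r(Ln)/L\,\big|\,X^{(n)}\big)&\leq\exp\big(-n\,r(Ln)^2/L\big).\label{lower}
\end{align}
If there are infinitely many $k_j$, both bounds tend to zero. If moreover $r(t)\to0$ and $\liminf_{t\to\infty}r(2t)/r(t)>0$, then for $M$ large enough,
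\begin{equation}
\label{ring}
\ex_0\Pi\big(r(n)/M\leq\rho(\lambda_0,\lambda_w)\leq Mr(n)\,\big|\,X^{(n)}\big)\to1 .
\end{equation}
\end{thm}

\begin{proof}
Since $\chi\leq Cq$, Lemma \ref{energy}(ii) and (iv) give a constant $a\geq8$ with
\begin{equation*}
\Psi_q(t/a)-CD(t)\leq F_q(t)-F_\omega(t)\leq\Psi_q(at)+CD(t).
\end{equation*}
Combining this with the concavity of $F_q$, \eqref{doubling} and \eqref{super}, we get
\begin{align*}
\tfrac t2F_q'(t)\leq F_q(t)-F_q(t/2)&\leq\Psi_q(at)-\Psi_q\big(\tfrac t{2a}\big)+CD(t)\leq atB\big(\tfrac t{2a}\big)+CD(t),\\
2a^2tF_q'(t)\geq F_q(2a^2t)-F_q(t)&\geq\Psi_q(2at)-\Psi_q(at)-CD(t)\geq atB(2at)-CD(t).
\end{align*}
Lemma \ref{energy}(iii) absorbs the last term $CD(t)$. As $D(t)/t$ is decreasing,
\begin{equation}
\label{derivative}
c\,r(2at)^2\leq F_q'(t)\leq C\,r\big(\tfrac t{2a}\big)^2 .
\end{equation}

Fix $b\geq1$ with $\chi\leq bq$, so that $F_\chi(n)\leq F_q(bn)$. Lemmas \ref{bayes} and \ref{numerator} give
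\begin{equation*}
\big(\ex_0\Pi(q>s|X^{(n)})\big)^3\leq2\exp\big(-cns+CD(n)+2\{F_q(Cn)-F_q(cn)\}\big).
\end{equation*}
The difference in braces is at most $CnF_q'(cn)$. By \eqref{derivative} the exponent is therefore at most $-cns+Cn\,r(n/L)^2$ for all large $L$, with $c$ and $C$ independent of $L$. Taking $s=M^2r(n/L)^2$ proves \eqref{upper} for all large $L$.

For the lower bound, Markov's inequality gives $\Pi(q\leq s)\leq e^{ts-F_q(t)}$ for every $t>0$. With $t=2bn$, Lemma \ref{bayes} and concavity yield
\begin{equation*}
\big(\ex_0\Pi(q\leq s|X^{(n)})\big)^2\leq e^{2bns+F_q(bn)-F_q(2bn)}\leq e^{2bns-bnF_q'(2bn)} .
\end{equation*}
Take $s=F_q'(2bn)/4$. Then \eqref{derivative} gives \eqref{lower} for all large $L$.

Finally, $n\,r(n/L)^2\geq n\,r(Ln)^2\geq D(Ln)/L$, which tends to infinity if there are infinitely many $k_j$. Under the last assumption of the theorem, $r(Ln)$, $r(n)$ and $r(n/L)$ are of the same order, and \eqref{ring} follows.
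\end{proof}

For links that approach zero or grow exponentially we have the following. Part (i) contains the theorem of \cite{gs13} and needs no monotonicity.

\begin{thm}
\label{general}
Assume (G1).
\begin{enumerate}[(i)]
\item If $W$, $w_0$ and $\varepsilon_n\to0$ are as in Theorem \ref{vdv}, then for $M$ large enough $\ex_0\Pi(\rho(\lambda_0,\lambda_w)>M\varepsilon_n|X^{(n)})\to0$.
\item Assume (G2), and put $\delta_n^2=(D(n)+\Psi_\chi(n))/n$. For all $n$ and all $M\geq C$,
\begin{equation*}
\ex_0\Pi\big(q>M^2\delta_n^2\,\big|\,X^{(n)}\big)\leq2e^{-cM^2n\delta_n^2}.
\end{equation*}
If $\Psi_\chi(n)\leq AD(n)$, then also $\ex_0\Pi(q\leq c_A\delta_n^2|X^{(n)})\leq e^{-D(n)}$, where the constant $c_A>0$ depends in addition on $A$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $v_i$ be the centres of the balls in Theorem \ref{vdv}, and put $f_i=\log(\lambda_{v_i}/\lambda_0)$. We apply Lemma \ref{test} to the exponential link, with $\log\lambda_0$ and $\log\lambda_w$ in the roles of $w_0$ and $w$, and with $h=f_i$, $z=[f_i]$, $p=1$ and $A=\|\lambda_0\|_\infty$. If $\|w-v_i\|_\infty\leq3\varepsilon_n$, then by (G1) the last term in that lemma is
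\begin{equation*}
Cn\int\lambda_0\big(\sqrt{\lambda_w/\lambda_{v_i}}-1\big)^2\dd\mu\leq Cn\varepsilon_n^2 .
\end{equation*}
Let $T$ be the average of the $\ell_\theta([f_i])$. By \eqref{ell}, for $w\in\mathcal B_n$,
\begin{equation*}
J(w)\leq\ex_wT^{-1}\leq\exp\big(-cnq(w)+(6K+C)n\varepsilon_n^2\big).
\end{equation*}
Off $\mathcal B_n$ we use $J\leq1$. Since $\chi(w)\leq C\varepsilon_n^2$ when $\|w-w_0\|_\infty<2\varepsilon_n$, Theorem \ref{vdv} gives $F_\chi(n)\leq Cn\varepsilon_n^2$. By Lemma \ref{bayes},
\begin{equation*}
\big(\ex_0\Pi(q>M^2\varepsilon_n^2|X^{(n)})\big)^3\leq2e^{(C-K)n\varepsilon_n^2}+2e^{(C+6K-cM^2)n\varepsilon_n^2}.
\end{equation*}
Here $n\varepsilon_n^2\to\infty$ by \eqref{phi}. Choose $K$ large, and then $M$.

(ii) By Lemma \ref{energy}(ii) and \eqref{doubling}, $F_\chi(n)+F_q(Cn)-2F_q(cn)\leq Cn\delta_n^2$. The upper bound now follows from Lemmas \ref{bayes} and \ref{numerator}.

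For the lower bound let $K>1$ and $t=Kn/c$, with $c$ from Lemma \ref{energy}(ii). Parts (i) and (ii) of that lemma give
\begin{equation*}
F_q(t)\geq F_\omega(Kn)\geq F_\omega(n)+cD(n)\log K,\qquad F_\chi(n)\leq F_\omega(n)+C(1+A)D(n).
\end{equation*}
For $K$ large, depending on $A$, we get $F_\chi(n)-F_q(t)\leq-3D(n)$. Apply Lemma \ref{bayes} and the bound $\Pi(q\leq s)\leq e^{ts-F_q(t)}$ with $s=D(n)/t$.
\end{proof}

\begin{rem}
\label{compare}
The rates above are never slower than $\varepsilon_n$. Under \eqref{phi} we have $\Psi_q(n)\leq\Psi_\chi(n)\leq Cn\varepsilon_n^2$. Moreover, $\ex e^{-n\|W\|_2^2}\geq e^{-n\varepsilon_n^2}\pp(\|W\|_\infty<\varepsilon_n)\geq e^{-2n\varepsilon_n^2}$, so that
\begin{equation}
\label{gain}
D(n)\leq\sum_j\log(1+2nk_j)\leq4n\varepsilon_n^2 .
\end{equation}
Thus $r(n/L)^2\leq L\delta_n^2\leq C\varepsilon_n^2$. If (G3) holds and $w_0=\sum_j\beta_je_j$ in $L_2(\mu)$, the inequality $q(h)\leq C\|h-w_0\|_2^2$ also gives the explicit bounds
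\begin{equation*}
\sum_j\frac{k_j}{1+nk_j}\leq r(n)^2\leq C\sum_j\frac{k_j+\beta_j^2}{1+nk_j}.
\end{equation*}
\end{rem}

\begin{rem}
Theorem \ref{mainthm} fails if (G2) is weakened to invertibility. Let $W\equiv\xi_1$ and $w_0=0$, so that $r(t)^2=1/(1+t)$. Put $a_0=1/16$ and $a_{i+1}=a_i^4$. Let $g-1$ be odd, and piecewise linear on $(0,1/4]$ with knots $g(a_i)=1+a_i$ and $g(\sqrt{a_i})=1+2a_i$. Extend $g$ to a strictly increasing Lipschitz function with values in $(1/2,3/2)$.

We have $\chi\leq8a_i^2$ when $|\xi_1|\leq\sqrt{a_i}$, and $q\geq a_i^2/5$ when $|\xi_1|\geq a_i$. For $n=\lfloor a_i^{-2}\log(1/a_i)/32\rfloor$, Lemma \ref{bayes} gives
\begin{equation*}
\big(\ex_0\Pi(q<a_i^2/5|X^{(n)})\big)^2\leq Ca_i^{-1/2}e^{8na_i^2}a_i\leq Ca_i^{1/4}\to0 .
\end{equation*}
Along this subsequence the posterior stays at a distance of order at least $\sqrt{\log n/n}$, which is the rate given by \eqref{phi}. \qed
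\end{rem}

\begin{rem}
Several ideas in the proofs are borrowed. Ratios of prior masses remove logarithmic factors in Theorem 2.4 of \cite{ghosal00} and give lower bounds in \cite{castillo08}. Bounds in terms of $F_Q$, and the use of the variational formula with a localised reference measure, follow \cite{zhang06} and \cite{catoni07}. Comparison with a noise-free posterior also appears in \cite{dolera26}. Deriving Gaussian concentration from the Pr\'ekopa--Leindler inequality is due to \cite{maurey91}. The integration by parts in Lemma \ref{energy} is of van Trees type \citep{gill95}, and Lemma \ref{tilted} below uses the familiar leave-one-out identity of Gaussian regression. Two observations make these tools apply here: a monotone link satisfies the midpoint inequality \eqref{mid}, and $e^{-t\omega}$ is an exact mixture of Gaussian likelihoods. \qed
\end{rem}

\begin{rem}
Without (G3) our bounds are shown to match only when $\Psi_\chi(n)=O(D(n))$. We do not treat intensities with zeros, or priors with random hyperparameters. \qed
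\end{rem}

\section{Examples of the prior}
\label{priors}

Let $\mu$ be Lebesgue measure on $[0,1]^d$. Unless stated otherwise, $g$ satisfies (G2) and (G3). We call a rate exact if \eqref{ring} holds with it in place of $r(n)$.

\begin{exam}
\label{sobolev}
Suppose that $\hh$ is the Sobolev space $H^s$ with an equivalent norm, where $s=\alpha+d/2$ and $\alpha>0$. Mat\'ern processes and integrated Brownian motions released at zero are of this type. The singular values of the Sobolev embedding give $k_j\asymp j^{-2s/d}$, so $D(t)\asymp t^{d/(2s)}$ for $t\geq1$.

For $0<\beta<s$, the Besov space $B^\beta_{2,\infty}$ is the real interpolation space $(L_2,H^s)_{\beta/s,\infty}$. Hence a bounded $w_0\in B^\beta_{2,\infty}$ satisfies
\begin{equation}
\label{besov}
\Psi_q(t)\leq C\inf_h\big\{t\|h-w_0\|_2^2+\|h\|_{H^s}^2\big\}\leq Ct^{1-\beta/s}.
\end{equation}
Taking $\beta=\alpha$, the exact rate is $n^{-\alpha/(2\alpha+d)}$ at every bounded $w_0\in B^\alpha_{2,\infty}$.

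For Brownian motion released at zero ($d=s=1$), the exact rate is therefore $n^{-1/4}$ at every $w_0$ of bounded variation. This includes step functions, for which \eqref{phi} has no solution tending to zero. It also includes $w_0(x)=x^a$ with $0<a<1/4$, which lies in the support of $W$. For this $w_0$, any $h$ with $\|h-w_0\|_\infty<\varepsilon$ rises by at least $\varepsilon$ on $[0,(3\varepsilon)^{1/a}]$, so $\|h\|_\hh^2\geq\varepsilon^2(3\varepsilon)^{-1/a}$. Thus \eqref{phi} forces $\varepsilon_n\geq(2n)^{-a}/3$, which is polynomially slower than the true rate. \qed
\end{exam}

\begin{exam}
The bias term can dominate. In Example \ref{sobolev} take $d=1$, an integer $s\geq2$ and $w_0=1_{[1/2,1]}\in B^{1/2}_{2,\infty}$. Restricting to the interval of half-length $t^{-1/(2s)}$ around $1/2$ and rescaling, we get for large $t$
\begin{equation*}
\Psi_q(t)\geq ct^{1-1/(2s)}\inf_f\int_{-1}^1\Big([f-1_{[0,1]}]^2+(f^{(s)})^2\Big)\dd x .
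\end{equation*}
The infimum is positive. Otherwise, by Taylor's formula, polynomials of degree less than $s$ would converge in measure to a step function. With \eqref{besov} this gives $\Psi_q(t)\asymp t^{1-1/(2s)}$. Then \eqref{super}, with $t'$ a large multiple of $t$, and $tB(t)\leq\Psi_q(t)$ give $B(t)\asymp t^{-1/(2s)}$. The exact rate is $n^{-1/(4s)}$. \qed
\end{exam}

\begin{exam}
Let $d=1$, let $W$ have covariance $e^{-(x-y)^2}$, and let $w_0\in\hh$. Then $\Psi_q$ and $\Psi_\chi$ are bounded. By \cite{widom64}, $\log(1/k_j)\asymp j\log j$ for large $j$, so $D(n)\asymp\log n/\log\log n$. The exact rate is
\begin{equation*}
\sqrt{\frac{\log n}{n\log\log n}} .
\end{equation*}
By Theorem \ref{general}(ii), the same is true for the exponential, logistic and softplus links. The sum in \eqref{gain} is of order $(\log n)^2/\log\log n$, so every solution of \eqref{phi} is too large by a factor of order at least $\sqrt{\log n}$. \qed
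\end{exam}

\appendix
\section{ }
\label{appendix}

We repeatedly use the variational inequality
\begin{equation}
\label{gibbs}
\log\int e^f\dd\nu\geq\int f\dd\nu'-\KL(\nu',\nu)
\end{equation}
for probability measures $\nu$ and $\nu'$. Equality holds for $\mathrm d\nu'\propto e^f\dd\nu$.

\begin{proof}[Proof of Lemma \ref{bayes}]
By (G1), the prior means of $\lambda_w(x)$ and $1/\lambda_w(x)$ are bounded in $x$, which justifies the interchanges of integrals below. Let $\mathrm d\nu\propto e^{-n\chi}\dd\Pi$ and $m(x)=\int\log(\lambda_w/\lambda_0)(x)\dd\nu(w)$. By Jensen's inequality, $e^{-m}\leq\int(\lambda_0/\lambda_w)\dd\nu$. The exponential formula for $N$ therefore gives
\begin{align*}
\log\ex_0e^{-\int\log R\dd\nu}&=n\int(e^{-m}-1)\lambda_0\dd\mu+n\iint(\lambda_w-\lambda_0)\dd\mu\dd\nu\\
&\leq n\iint\Big(\frac{\lambda_0^2}{\lambda_w}-2\lambda_0+\lambda_w\Big)\dd\mu\dd\nu=n\int\chi\dd\nu .
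\end{align*}
Put $Z=\int R\dd\Pi$. By \eqref{gibbs}, $\log\ex_0Z^{-1}\leq\KL(\nu,\Pi)+n\int\chi\dd\nu=F_\chi(n)$. Since a probability is at most its square root and its cube root,
\begin{equation*}
\Pi(A|X^{(n)})\leq\Big(Z^{-1}\int_AR\dd\Pi\Big)^{1/2},\quad
\Pi(A|X^{(n)})\leq\Big(Z^{-1}(1+T)\int_A\frac R{1+T}\dd\Pi\Big)^{1/3}.
\end{equation*}
Apply H\"older's inequality, with $\ex_0R(w)=1$ and $\ex_0\{R(w)/(1+T)\}=J(w)$.
\end{proof}

From now on (G1) and (G2) are in force. Fix $x$ and write
\begin{equation*}
\Delta(y)=g(w_0(x)+y)-\lambda_0(x),\qquad G(y)=1+g(w_0(x)+y).
\end{equation*}
Let $q_x(y)$ and $\chi_x(y)$ be the integrands of $q(w)$ and $\chi(w)$ at $x$ when $w(x)=w_0(x)+y$. For $|y|\leq1$ we have $|\Delta(y)|\asymp|y|$ and $G(y)\asymp1$. For $|y|>1$ monotonicity gives $|\Delta(y)|\geq\gamma$, and so $|\Delta(y)|\asymp G(y)$. Since $\lambda_0\asymp1$, it follows that
\begin{equation}
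\label{pointwise}
|\Delta(y)|\asymp|[y]|G(y),\qquad q_x(y)\asymp[y]^2G(y),\qquad\chi_x(y)\asymp[y]^2\widetilde G(y),
\end{equation}
where $\widetilde G=G^2/(G-1)$. Both $\log G$ and $\log\widetilde G$ are Lipschitz, uniformly in $x$. As $G\geq1$,
\begin{equation}
\label{coercive}
q(w)\geq c\|[w-w_0]\|_2^2\geq c\,\omega(w-w_0).
\end{equation}
The function $q_x$ is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$. Its value at the midpoint of an interval is thus at most its value at one of the endpoints, whence
\begin{equation}
\label{mid}
q\Big(\frac{v+w}2\Big)\leq q(v)+q(w).
\end{equation}

\begin{proof}[Proof of Lemma \ref{test}]
Put $u=w-w_0$ and $b=u-h$. We claim that at every $x$,
\begin{align}
z\Delta(u)&\geq cq_x(u)-Cq_x(b),\label{drift}\\
[h]^2G(u)&\leq Cq_x(u)+Cq_x(b).\label{var}
\end{align}
We use \eqref{pointwise} and $|[h]|\leq|[u]|+|[b]|$. If $|u|\geq1$, then $G(u)\leq Cq_x(u)$. If $|u|<1$, then $G(u)\leq C$ and $[h]^2\leq2[u]^2+2[b]^2$. This proves \eqref{var}. For \eqref{drift} there are three cases.
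\begin{enumerate}[(a)]
\item If $|[b]|\leq|[u]|/2$, then $h$ has the sign of $u$ and $|[h]|\geq|[u]|/2$. Hence $z\Delta(u)\geq cq_x(u)$.
\item If $u>2$ and $h>1$, then $z\geq p$, and again $z\Delta(u)\geq cq_x(u)$.
\item Otherwise $|[u]|<2|[b]|$, and either $u\leq2$ or $u\leq b+1$. Both alternatives give $G(u)\leq CG(b)$. Since $|z|\leq3|[b]|$, both $q_x(u)$ and $|z\Delta(u)|$ are at most $Cq_x(b)$, which implies \eqref{drift}.
\end{enumerate}
By the exponential formula, the left-hand side in the lemma equals
\begin{multline*}
n\int\big\{(e^{-\theta z}-1)\lambda_w+\theta z\lambda_0+A\theta^2[h]^2\big\}\dd\mu\\
\leq-n\theta\int z\Delta(u)\dd\mu+(1+A)n\theta^2\int[h]^2G(u)\dd\mu .
\end{multline*}
Insert \eqref{drift} and \eqref{var}, and take $\theta$ small.
\end{proof}

The two remaining proofs use a tilted version of the prior.

\begin{lemma}
\label{tilted}
For $t>0$, let $U$ have the law $\nu_0$ with density $e^{F_\omega(t)-t\omega}$ relative to $\Pi$. For $h\in\hh$, let $\nu_h$ be the law of $h+U$.
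\begin{enumerate}[(i)]
\item Each $U(x)$ is a mixture of centred normal variables with variances at most $\sigma^2$.
\item $\ex\|U\|_2^2\leq(1+\sigma^2)^{3/2}D(t)/t$.
\item $\KL(\nu_h,\Pi)\leq\frac12\|h\|_\hh^2+F_\omega(t)$ and $\KL(\nu_h,\nu_0)\leq\frac12\|h\|_\hh^2+t\ex\omega(h+U)$.
\item $\ex e^{-t\omega(V+f)}\leq\ex e^{-t\omega(V)}$ for every measurable centred Gaussian process $V$ and every Borel function $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be an auxiliary Poisson process with intensity measure $t\mu$. Its Laplace functional gives
\begin{equation}
\label{mixture}
e^{-t\omega(w)}=\ex\prod_{x\in P}e^{-w(x)^2/2}.
\end{equation}
Part (iv) follows by conditioning on $P$ and applying Anderson's inequality.

Take $W$ and $P$ independent, and tilt their joint law by a density proportional to $\prod_{x\in P}e^{-W(x)^2/2}$. Write $\ex^*$ for expectation under the tilted law. By \eqref{mixture} its first marginal is $\nu_0$. Put
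\begin{equation*}
\psi(x)=\big(\sqrt{k_j}e_j(x)\big)_j\in\ell_2,\qquad S_P=\sum_{x\in P}\psi(x)\otimes\psi(x).
\end{equation*}
Given $P$, the sequence $(\xi_j)$ is now centred Gaussian with covariance $(I+S_P)^{-1}$. The conditional variance of the process at $x$ is
\begin{equation*}
v_P(x)=\langle\psi(x),(I+S_P)^{-1}\psi(x)\rangle\leq\sigma^2 ,
\end{equation*}
which proves (i).

The marginal density of $P$ relative to the Poisson law is proportional to $\det(I+S_P)^{-1/2}$. Adding a point $x$ multiplies it by $(1+v_P(x))^{-1/2}$. The Mecke equation \citep[Theorem 4.1]{last17} therefore gives, for $f\geq0$,
\begin{equation*}
\ex^*\sum_{x\in P}f(x,P)=t\,\ex^*\int f(x,P+\delta_x)(1+v_P(x))^{-1/2}\dd\mu(x).
\end{equation*}
The choice $f=k_je_j(x)^2$ yields $\ex^*(S_P)_{jj}\leq tk_j$. Now choose $f=v_P(x)$, and note that $v_{P+\delta_x}(x)=v_P(x)/(1+v_P(x))$. We obtain
\begin{equation*}
t\,\ex^*\int\frac{v_P}{(1+v_P)^{3/2}}\dd\mu=\sum_j\ex^*\big(S_P(I+S_P)^{-1}\big)_{jj}\leq\sum_j\frac{tk_j}{1+tk_j}.
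\end{equation*}
The last step is Jensen's inequality for $y/(1+y)$, applied first to the spectral measure of $S_P$ at the $j$th unit vector and then to $\ex^*$. Since $\ex\|U\|_2^2=\ex^*\int v_P\dd\mu$, part (ii) follows.

The Cameron--Martin formula and the symmetry of $U$ give
\begin{equation*}
\KL(\nu_h,\Pi)=\tfrac12\|h\|_\hh^2+F_\omega(t)-t\ex\omega(U).
\end{equation*}
Also $\KL(\nu_h,\nu_0)=\KL(\nu_h,\Pi)-F_\omega(t)+t\ex\omega(h+U)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{numerator}]
Take $\theta$ from Lemma \ref{test} with $p=\frac12\pp(\sigma|\xi_1|<\frac12)$ and $A=2(1+\|\lambda_0\|_\infty)$. Let $U$ be as in Lemma \ref{tilted} with $t=\theta^2n$, and define
\begin{equation*}
T=\int\ell_\theta([u])\dd\nu_0(u).
\end{equation*}
Then $\ex_0T=1$. For $h\in\hh$, let $z(x)$ be the mean of the truncated variable $[h(x)+U(x)]$. By Lemma \ref{tilted}(i), the mean of $[y+U(x)]$ is an odd, non-decreasing, $1$-Lipschitz function of $y$. It is bounded by one and has slope at least $2p$ on $[-1/2,1/2]$. Hence $zh\geq0$ and $p|[h]|\leq|z|\leq|[h]|$.

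Apply \eqref{gibbs} with $\nu'=\nu_h$, followed by \eqref{ell} and Lemma \ref{tilted}(iii) and (ii):
\begin{align*}
\log T&\geq\theta\int z\dd\overline N-(1+\|\lambda_0\|_\infty)\,t\,\ex\|[h+U]\|_2^2-\tfrac12\|h\|_\hh^2\\
&\geq\theta\int z\dd\overline N-A\theta^2n\|[h]\|_2^2-\tfrac12\|h\|_\hh^2-CD(n).
\end{align*}
Now $J(w)\leq\min(1,\ex_wT^{-1})\leq(\ex_wT^{-1})^{1/2}$. By Lemma \ref{test} there are $\tau=cn$, $\tau'=Cn$ and a constant $C_0$ such that
\begin{equation}
\label{J}
\log J(w)\leq-4\tau q(w)+\tau'q(w-h)+\tfrac14\|h\|_\hh^2+C_0D(n)
\end{equation}
for all $h\in\hh$ and all $w$ with $q(w)<\infty$. The set of such $w$ has prior probability one and is invariant under shifts by $\hh$.

Put $f_1=Je^{2\tau q-C_0D(n)}$, $f_2=e^{-(\tau'+2\tau)q}$ and $f_3=e^{-\tau q}$. By \eqref{J} and \eqref{mid},
\begin{equation}
\label{pl}
f_1(w)f_2(v)\leq f_3\Big(\frac{v+w}2\Big)^2e^{\|w-v\|_\hh^2/4}\qquad\text{whenever }w-v\in\hh .
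\end{equation}
The Pr\'ekopa--Leindler inequality states that non-negative measurable functions on $\rr^m$ with $g_1(a)g_2(b)\leq g_3((a+b)/2)^2$ for all $a,b$ satisfy $\int g_1\int g_2\leq(\int g_3)^2$. Fix the coordinates $(\xi_j)_{j>m}$, and let $g_i$ be $f_i$ times the standard normal density of the first $m$ coordinates. Since $(|a|^2+|b|^2)/2=|(a+b)/2|^2+|a-b|^2/4$, the hypothesis follows from \eqref{pl}. With $\mathcal F_m=\sigma(\xi_j:j>m)$ we conclude that
\begin{equation*}
\ex(f_1|\mathcal F_m)\,\ex(f_2|\mathcal F_m)\leq\ex(f_3|\mathcal F_m)^2 .
\end{equation*}
This remains true if $f_1$ is truncated from above. Let $m\to\infty$, using reverse martingale convergence and the zero-one law, and then remove the truncation. The result is $\int f_1\dd\Pi\int f_2\dd\Pi\leq(\int f_3\dd\Pi)^2$, that is,
\begin{equation*}
\int Je^{2\tau q}\dd\Pi\leq\exp\big(C_0D(n)+F_q(\tau'+2\tau)-2F_q(\tau)\big).
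\end{equation*}
The left-hand side is at least $e^{2\tau s}\int_{q>s}J\dd\Pi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{energy}]
\emph{Parts (i) and (iii).} With $U$ as in Lemma \ref{tilted}, $F_\omega'(t)=\ex\omega(U)\leq\ex\|U\|_2^2\leq CD(t)/t$.

For the two lower bounds, let $Q$ be a functional such that $\sqrt Q$ is Lipschitz on $L_2(\mu)$ and $Q(w)\geq c\|[w-f]\|_2^2$ for a fixed function $f$. This covers $Q=\omega$ with $f=0$. By \eqref{coercive} it also covers $Q=q$ with $f=w_0$ under (G3). Let $\mathrm d\nu\propto e^{-tQ}\dd\Pi$, so that $F_Q'(t)=\ex_\nu Q$.

Write $\partial_j$ for the derivative in the direction $e_j$. By Rademacher's theorem in finitely many coordinates, the $\partial_jQ$ exist almost surely and $\sum_j(\partial_jQ)^2\leq CQ$. Put
\begin{equation*}
a_j=\frac{k_j}{1+tk_j},\qquad V_j=\frac{\langle w,e_j\rangle}{1+tk_j},\qquad Y_j=V_j+ta_j\partial_jQ ,
\end{equation*}
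and $a=\sum_ja_j=D(t)/t$. Integration by parts in the $j$th coordinate gives
\begin{equation*}
\ex_\nu(HY_j)=a_j\ex_\nu\partial_jH
\end{equation*}
for Lipschitz functionals $H$. Taking $H=V_j$ gives $\ex_\nu V_jY_j\leq a_j$. Since $ta_j\leq1$,
\begin{equation*}
Y_j^2=2V_jY_j-V_j^2+(ta_j\partial_jQ)^2\leq2V_jY_j+(\partial_jQ)^2 .
\end{equation*}
Hence $\sum_j\ex_\nu Y_j^2\leq2a+C\ex_\nu Q$.

Next take $H=\langle\zeta,e_j\rangle$ with $\zeta=\tanh(w-f)$, so that $\partial_jH=1-\int\zeta^2e_j^2\dd\mu$. We sum over $j$ and use $\sum_ja_je_j^2\leq\sigma^2$. The Cauchy--Schwarz and Bessel inequalities give
\begin{equation*}
a-\sigma^2\ex_\nu\|\zeta\|_2^2\leq\sum_j\ex_\nu\langle\zeta,e_j\rangle Y_j\leq\big(\ex_\nu\|\zeta\|_2^2\big)^{1/2}\big(2a+C\ex_\nu Q\big)^{1/2}.
\end{equation*}
As $\|\zeta\|_2^2\leq\|[w-f]\|_2^2\leq CQ(w)$, this implies $a\leq C\ex_\nu Q$, as required.

\emph{Part (ii).} The first inequality follows from \eqref{coercive} and Lemma \ref{tilted}(iv), and the second from $q\leq\chi$. For the third, \eqref{pointwise} gives
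\begin{equation*}
\chi_x(y+U(x))\leq C[y+U(x)]^2\,\widetilde G(y)\,e^{C|U(x)|}.
\end{equation*}
By Lemma \ref{tilted}(i), $\ex e^{C|U(x)|}$ is bounded, and $\ex U(x)^2e^{C|U(x)|}$ is at most a constant times $\ex U(x)^2$. If $|y|\geq1$, bound the truncated square by one. If $|y|<1$, bound it by $2y^2+2U(x)^2$ and use $\widetilde G(y)\asymp1$. In both cases
\begin{equation*}
\ex\chi_x(y+U(x))\leq C\chi_x(y)+C\ex U(x)^2 .
\end{equation*}
Thus $t\ex\chi(h+U)\leq Ct\chi(h)+CD(t)$ for $h\in\hh$. By \eqref{gibbs} and Lemma \ref{tilted}(iii),
\begin{equation*}
F_\chi(t)\leq\KL(\nu_h,\Pi)+t\ex\chi(h+U)\leq F_\omega(t)+\tfrac12\|h\|_\hh^2+Ct\chi(h)+CD(t).
\end{equation*}
Take the infimum over $h$.

\emph{Part (iv).} Let $\Lambda$ be a Lipschitz constant of $\sqrt g$, and hence of $\sqrt q$. Split $W=W'+W''$, where $W'$ consists of the $m$ terms of the series with $4\Lambda^2tk_j>1$. Then
\begin{equation}
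\label{split}
m+t\ex\|W''\|_2^2\leq CD(t).
\end{equation}
We have $q(W)\geq q(W')/2-\Lambda^2\|W''\|_2^2$. Since $(1-y)^{-1/2}\leq e^y$ on $[0,1/2]$,
\begin{equation*}
\ex e^{t\Lambda^2\|W''\|_2^2}=\prod_{j>m}(1-2\Lambda^2tk_j)^{-1/2}\leq e^{CD(t)}.
\end{equation*}
By independence,
\begin{equation}
\label{s1}
e^{-F_q(t)}\leq e^{CD(t)}\,\ex e^{-tq(W')/2}.
\end{equation}

Let $h=h_{t/4}$, which minimises $E(v)=\frac t4q(v)+\frac12\|v\|_\hh^2$ over $\hh$. We use $(v+h)/2$ as a competitor in $\Psi_q(t/8)$. By \eqref{mid} and the parallelogram law,
\begin{equation*}
\Psi_q(t/8)+\tfrac18\|v-h\|_\hh^2\leq\tfrac12E(v)+\tfrac12E(h)\leq E(v).
\end{equation*}
Identify the span of $e_1,\ldots,e_m$, under the norm of $\hh$, with $\rr^m$. Let $h'$ be the projection of $h$ onto it, so that $\|v-h\|_\hh\geq|v-h'|$ for $v\in\rr^m$. Then
\begin{equation}
\label{s2}
\begin{split}
\ex e^{-tq(W')/2}&=(2\pi)^{-m/2}\int_{\rr^m}e^{-E(v)-tq(v)/4}\dd v\\
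&\leq e^{-\Psi_q(t/8)}(2\pi)^{-m/2}\int_{\rr^m}e^{-|v-h'|^2/8-tq(v)/4}\dd v\\
&=2^me^{-\Psi_q(t/8)}\,\ex e^{-tq(h'+2W')/4}.
\end{split}
\end{equation}
By \eqref{coercive}, Lemma \ref{tilted}(iv) and $\omega(2W')\geq\omega(W')$, the last expectation is at most $\ex e^{-6c_1t\omega(W')}$ for a constant $c_1>0$. Finally, $\omega(W)\leq6\omega(W')+2\|W''\|_2^2$, so independence and Jensen's inequality give
\begin{equation}
\label{s3}
\ex e^{-6c_1t\omega(W')}\leq\exp\big(-F_\omega(c_1t)+2c_1t\ex\|W''\|_2^2\big).
\end{equation}
Part (iv) follows from \eqref{split}--\eqref{s3} and from \eqref{doubling}, which depends only on part (i).
\end{proof}

\end{document}
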